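\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}

\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbQ}{\mathbb{Q}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbS}{\mathbb{S}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\m}{\mathrm{m}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\supp}{supp}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\title{\bfseries Separation of Measure without Universality}
\author{Claude}
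\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Santoro, Waghmare and Panaretos proved that a $C_0$-universal kernel on a locally compact Polish space embeds distinct non-atomic probability measures as mutually singular Gaussian measures. We give a necessary and sufficient condition for a bounded kernel to have this property, and we classify the isotropic kernels that have it. A radial kernel on $\bbR^d$, $d\ge2$, separates if and only if it is not band-limited. A dot-product kernel on the sphere $\bbS^d$, $d\geq 2$, separates if and only if its harmonic expansion contains infinitely many pairs of consecutive degrees. Thus separation can hold for kernels that are far from characteristic, and it can fail when the covariance embedding is injective, as it does for the ReLU arc-cosine kernel. For universal kernels, and for all the separating isotropic ones, we also strengthen the conclusion. We decide singularity for every pair of probability measures, with or without atoms, and we construct one Borel map that recovers any non-atomic distribution exactly from a single draw of its Gaussian embedding.
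\end{abstract}

\section{Introduction}

Deciding whether two samples come from the same distribution is a basic task of statistics, and on complex domains it is often carried out with kernels. The Maximum Mean Discrepancy \cite{gretton} and its regularized versions \cite{hagrass} compare the means of the two distributions after embedding them in a reproducing kernel Hilbert space (RKHS). It is well understood which kernels make this comparison faithful. They are called characteristic, and they must contain essentially every frequency. A translation-invariant kernel on $\bbR^d$ is characteristic exactly when its spectrum is all of $\bbR^d$ \cite{sri}. A dot-product kernel on a sphere is characteristic exactly when it contains the spherical harmonics of every positive degree \cite{SZ}.

Santoro, Waghmare and Panaretos \cite{SWP} found that second moments lead to a much sharper comparison. They attach to a distribution $\bbP$ the centered Gaussian measure $\cN_\bbP$ whose covariance is the kernel covariance embedding of $\bbP$. Their main theorem says that $\bbP\neq\bbQ$ implies $\cN_\bbP\perp\cN_\bbQ$, provided that the domain is locally compact and Polish, both measures are non-atomic, and the kernel is bounded and $C_0$-universal. They call this the separation of measure phenomenon, and Santoro and Panaretos \cite{SP} build likelihood ratio tests on it. Universality is a stronger requirement than being characteristic. Yet the covariance embedding is injective for many kernels that are not characteristic, since its injectivity depends only on the square of the kernel (see Bach \cite{bach}). To our knowledge, it has not been determined which kernels produce separation.

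This paper makes three contributions. First, we characterize those kernels. Theorem~\ref{thm:criterion} gives a general criterion, and Theorems~\ref{thm:radial} and~\ref{thm:sphere} give explicit classifications for radial and dot-product kernels. Theorem~\ref{thm:stationary} treats all translation-invariant kernels, for distributions with densities. Second, we remove the assumptions on atoms and on the topology. Under a condition much weaker than universality, we find exactly which pairs are separated, and we show that no kernel separates any other pair (Theorem~\ref{thm:main}). Third, we replace pairwise singularity by exact recovery of the distribution from one Gaussian draw (Theorem~\ref{thm:recovery}).

\section{High-Level Overview of the Results}

Call a kernel \emph{separating} if $\cN_\bbP\perp\cN_\bbQ$ for all distinct non-atomic $\bbP,\bbQ$. For isotropic kernels, the hypothesis of \cite{SWP} compares with the exact condition as follows.

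\begin{center}
\begin{tabular}{lll}
\hline
Kernel ($d\geq 2$) & Universality requires & Separating if and only if\\
\hline
radial, on $\bbR^d$ & every frequency & the spectrum is unbounded\\
dot-product, on $\bbS^d$ & every degree & infinitely many pairs $\ell,\ell+1$ occur\\
\hline
\end{tabular}
\end{center}

The proof in \cite{SWP} uses universality to identify the completed RKHS with an $L^2$ space. The difference of the covariances then becomes a multiplication operator, which cannot be compact unless it vanishes. We start from that reduction. Without universality, however, one sees only a compression of the multiplication operator to a subspace that depends on $\bbP$ and $\bbQ$, and such a compression can be nonzero and of finite rank.

We therefore work on the product space $\cX\times\cX$. If $\cN_\bbP$ and $\cN_\bbQ$ are equivalent, then products $f(x)g(y)$ of RKHS functions cannot distinguish two signed measures. One is $\bbP-\bbQ$, placed on the diagonal. The other has a density with respect to a product measure, so it charges the diagonal only at atoms. To conclude that $\bbP-\bbQ$ is purely atomic, it suffices that such products determine the \emph{diagonal part} of a measure. We call this property diagonal universality. For isotropic kernels it depends only on high frequencies, and these may be arbitrarily sparse.

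Several ingredients are classical. Writing the Feldman--H\'ajek condition in terms of a square-integrable kernel is standard for stationary processes \cite[Chapter III]{IR}. Our condition on atoms is Feldman's criterion for the equivalence of stationary Gaussian processes on the whole line \cite{feldman58,feldman60}, and for universal kernels Theorem~\ref{thm:main}(b) is essentially a transcription of it. Diagonal universality is an instance of the annihilator condition in Bishop's Rudin--Carleson theorem \cite{bishop}. The choice of frequencies in the radial case is borrowed from high-energy inverse scattering \cite{faddeev}. The spherical case uses the concentration of harmonics on great circles, familiar from spectral theory \cite{guillemin}. The recovery map is modelled on quadratic variation theorems of L\'evy--Baxter type \cite{baxter}.

\section{Background and Preliminaries}

\subsection*{Measures}

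Throughout, $\cX$ is a measurable space in which some countable family of measurable sets separates points. Every separable metric space qualifies. Singletons and the diagonal $\Delta=\{(x,x):x\in\cX\}$ are then measurable. An \emph{atom} of $\bbP$ is a point $a$ with $\bbP\{a\}>0$, and $\bbP^{\mathrm c}=\bbP-\sum_a\bbP\{a\}\delta_a$ is the non-atomic part of $\bbP$.

Signed measures are always finite. We write $\nu^\Delta$ for the image of $\nu$ under $x\mapsto(x,x)$. A signed measure \emph{annihilates} a space of functions if it integrates each of them to zero. For a linear space $\cG$ of functions on $\cX$, we denote by $\cG\odot\cG$ the linear span of the functions $f(x)g(y)$ with $f,g\in\cG$. On Euclidean spaces, $\widehat\nu(t)=\int e^{it\cdot x}\,d\nu(x)$.

\subsection*{Kernels and Their Embeddings}

A \emph{kernel} is a bounded positive semidefinite function $k:\cX\times\cX\to\bbR$ whose RKHS $\cH$ is separable and consists of measurable functions. Both requirements on $\cH$ are automatic if $\cX$ is a separable metric space and the functions in $\cH$ are continuous, as in \cite{SWP}. The mean embedding $\m_\bbP\in\cH$ and the trace-class covariance embedding $\bS_\bbP$ are given by
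\[
\langle \m_\bbP,f\rangle_\cH=\int f\,d\bbP,\qquad \langle f,\bS_\bbP g\rangle_\cH=\int fg\,d\bbP,\qquad f,g\in\cH,
\]
and the \emph{Gaussian embedding} is $\cN_\bbP=\cN(0,\bS_\bbP)$. The kernel is \emph{characteristic} if $\bbP\mapsto\m_\bbP$ is injective, and \emph{integrally strictly positive definite} if no nonzero signed measure annihilates $\cH$. On a locally compact Polish space it is \emph{$C_0$-universal} if $\cH$ is a dense subspace of $C_0(\cX)$. Each of these three properties implies the preceding one.

A continuous translation-invariant kernel on $\bbR^d$ has the form $k(x,y)=\widehat\lambda(x-y)$ for a finite symmetric positive measure $\lambda$, by Bochner's theorem. Its \emph{spectrum} is $\Lambda=\supp\lambda=-\Lambda$. The kernel is \emph{radial} if it depends only on $|x-y|$. In that case $\lambda$ is rotation invariant.

A continuous \emph{dot-product} kernel $k(x,y)=\kappa(x\cdot y)$ on $\bbS^d\subset\bbR^{d+1}$ has a uniformly convergent expansion $k=\sum_{\ell\ge0}b_\ell k_\ell$ with $b_\ell\geq0$ \cite{schoenberg}. Here $k_\ell$ is the reproducing kernel of the space $E_\ell$ of spherical harmonics of degree $\ell$. We put $L=\{\ell:b_\ell>0\}$. The spaces $E_\ell$ with $\ell\in L$ lie in $\cH$ and span a dense subspace of it.

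\subsection*{Gaussian Measures}

We use the Feldman--H\'ajek theorem \cite{feldman58,hajek} in the following form (see also \cite[Chapter III]{IR}). The measures $\cN(0,\bS_1)$ and $\cN(0,\bS_2)$ are either equivalent ($\sim$) or mutually singular ($\perp$). They are equivalent if and only if:
\begin{itemize}
\item[(F1)] the seminorms $\langle f,\bS_1f\rangle^{1/2}$ and $\langle f,\bS_2f\rangle^{1/2}$ on $\cH$ are equivalent; and
\item[(F2)] the form $\langle f,(\bS_1-\bS_2)g\rangle$ is represented by a Hilbert--Schmidt operator on the Hilbert space obtained by completing $\cH$, modulo null vectors, under either seminorm.
\end{itemize}
Condition (F2) is unaffected by passing to an equivalent inner product.

Since $|\langle\m_\bbP,f\rangle|\le\langle f,\bS_\bbP f\rangle^{1/2}$, the Cameron--Martin theorem gives $\cN(\m_\bbP,\bS_\bbP)\sim\cN_\bbP$. All statements below about equivalence, singularity and sets of full measure therefore hold for the uncentered embeddings as well.

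\section{Diagonal Universality: Exact Separation and Recovery}

We first name the condition that replaces universality and the relation that replaces equality.

\begin{definition}
A linear space $\cG$ of bounded measurable functions on $\cX$ is \emph{diagonally universal} if every signed measure on $\cX\times\cX$ that annihilates $\cG\odot\cG$ has zero restriction to $\Delta$. A kernel is diagonally universal if its RKHS is.
\end{definition}

Every integrally strictly positive definite kernel, and so every $C_0$-universal kernel, is diagonally universal (Lemma~\ref{lem:ispd}). Section~\ref{sec:spectrum} supplies many more examples.

\begin{definition}
We write $\bbP\approx\bbQ$ if $\bbP^{\mathrm c}=\bbQ^{\mathrm c}$, the two measures have the same atoms, and
\begin{equation}\label{eq:atoms}
\sum_{a:\ \bbP\{a\}+\bbQ\{a\}>0}\left(\frac{\bbP\{a\}-\bbQ\{a\}}{\bbP\{a\}+\bbQ\{a\}}\right)^2<\infty .
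\end{equation}
A kernel is \emph{maximally separating} if $\cN_\bbP\perp\cN_\bbQ$ whenever $\bbP\not\approx\bbQ$.
\end{definition}

Part (a) of the next theorem justifies the word ``maximally''.

\begin{theorem}\label{thm:main}
Let $\bbP,\bbQ$ be arbitrary probability measures on $\cX$.
\begin{itemize}
\item[(a)] If $\bbP\approx\bbQ$, then $\cN_\bbP\sim\cN_\bbQ$ for every kernel.
\item[(b)] If $k$ is diagonally universal, then
\[
\bbP\not\approx\bbQ\quad\iff\quad\cN_\bbP\perp\cN_\bbQ .
\]
\item[(c)] If $k$ is characteristic, then $\cN_\bbP\perp\cN_\bbQ$ whenever $\bbP^{\mathrm c}\ne\bbQ^{\mathrm c}$ or \eqref{eq:atoms} fails.
\end{itemize}
\end{theorem}

A characteristic kernel need not be maximally separating: take $k(x,y)=xy$ on $\{0,1\}$, with $\bbP=\delta_1$ and $\bbQ$ uniform.

If $\bbP$ is non-atomic, then $\bbP^{\mathrm c}=\bbQ^{\mathrm c}$ forces $\bbP=\bbQ$, because both measures have mass one. This gives the following corollary, which contains the main theorem of \cite{SWP}.

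\begin{corollary}\label{cor:main}
Let $k$ be diagonally universal or characteristic, and let at least one of $\bbP,\bbQ$ be non-atomic. Then $\bbP\neq\bbQ$ if and only if $\cN_\bbP\perp\cN_\bbQ$.
\end{corollary}

Singularity provides a separating set for each pair of measures. Since there are uncountably many pairs, this does not by itself provide a single measurable rule that identifies $\bbP$. The next theorem does. Let $\mathcal M_+(\cX)$ be the space of finite positive measures with the weak topology.

\begin{theorem}\label{thm:recovery}
Let $\cX$ be a locally compact Polish space, and suppose that $\cH\cap C_0(\cX)$ is diagonally universal, as it is when $k$ is $C_0$-universal. There is a Borel map $\Psi:\cH\to\mathcal M_+(\cX)$ such that, for every probability measure $\bbP$ and $\xi$ with law $\cN_\bbP$,
\begin{equation}\label{eq:recovery}
\Psi(\xi)\ \overset{\mathrm{law}}{=}\ \bbP^{\mathrm c}+\sum_a Z_a^2\,\bbP\{a\}\,\delta_a ,
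\end{equation}
where the $Z_a$ are independent standard normal variables indexed by the atoms of $\bbP$. In particular, the pairwise disjoint Borel sets $\Psi^{-1}\{\bbP\}$ satisfy
\[
\cN_\bbP\big(\Psi^{-1}\{\bbP\}\big)=1\qquad\text{for every non-atomic }\bbP .
\]
\end{theorem}

Formula \eqref{eq:recovery} also explains the relation $\approx$. One draw reveals the non-atomic part and the positions of the atoms exactly, but it reveals the mass of each atom only up to a $\chi^2_1$ factor.

Finally, separating kernels can be characterized in general by an approximation property.

\begin{theorem}\label{thm:criterion}
A kernel is separating if and only if, for every non-atomic probability measure $\Gamma$ and every $\phi\in L^1(\Gamma)$,
\begin{equation}\label{eq:criterion}
\inf_{F\in\cH\odot\cH,\ c\in\bbR}\left\{\int|F(x,x)+c-\phi(x)|\,d\Gamma(x)+\|F\|_{L^2(\Gamma\otimes\Gamma)}\right\}=0 .
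\end{equation}
\end{theorem}

\section{The Role of the Spectrum}\label{sec:spectrum}

For invariant kernels one can read separation directly from the frequencies that are present. We begin with radial kernels, where it holds as soon as the covariance embedding is injective.

\begin{theorem}\label{thm:radial}
For a continuous radial kernel $k$ on $\bbR^d$, $d\ge2$, the following are equivalent:
\begin{itemize}
\item[(i)] the spectrum $\Lambda$ is unbounded;
\item[(ii)] $k$ is diagonally universal;
\item[(iii)] $k$ is maximally separating;
\item[(iv)] $k$ is separating;
\item[(v)] the map $\bbP\mapsto\bS_\bbP$ is injective.
\end{itemize}
When these hold, Theorem~\ref{thm:recovery} applies to $k$.
\end{theorem}

\begin{example}\label{ex:lacunary}
On $\bbR^3$, let $k(x,y)=\sum_{n\ge1}2^{-n}\operatorname{sinc}(n!\,|x-y|)$, where $\operatorname{sinc}r=(\sin r)/r$. Its spectrum is the union of the spheres of radii $n!$, a Lebesgue null set. Let $\bbP$ be the law of $\sum_n\pi U_n/n!$, with $U_n$ independent and uniform on $\bbS^2$. This law is non-atomic and compactly supported, and $\widehat\bbP(t)=\prod_n\operatorname{sinc}(\pi|t|/n!)$ vanishes on $\Lambda$. So all translates of $\bbP$ have mean embedding zero. Their Gaussian embeddings are nevertheless pairwise singular.
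\end{example}

On the sphere the answer depends on the spacing of the degrees.

\begin{theorem}\label{thm:sphere}
For a continuous dot-product kernel $k$ on $\bbS^d$, $d\ge2$, the following are equivalent:
\begin{itemize}
\item[(i)] $\{\ell,\ell+1\}\subset L$ for infinitely many $\ell$;
\item[(ii)] $k$ is diagonally universal;
\item[(iii)] $k$ is maximally separating;
\item[(iv)] $k$ is separating.
\end{itemize}
When these hold, Theorem~\ref{thm:recovery} applies to $k$. When they fail, the two distributions with densities $1\pm x_1/2$ relative to the uniform one have equivalent Gaussian embeddings.
\end{theorem}

\begin{example}\label{ex:relu}
The arc-cosine kernel of a wide ReLU layer without biases \cite{cho} is given by
\[
\kappa(s)=\frac{\sqrt{1-s^2}+s(\pi-\arccos s)}{\pi}=\frac s2+\frac1\pi\Big(1+\int_0^s\arcsin r\,dr\Big).
\]
Its power series has positive coefficients at $s$ and at all even powers, and no other terms. Hence $L=\{1\}\cup\{0,2,4,\dots\}$, as is known \cite{bach17}. Every monomial is a product of two elements of $\cH$, so $\bS_\bbP$ determines $\bbP$. But $L$ has only two consecutive pairs, so the kernel is not separating. In contrast, any kernel with $L=\{n!,\,n!+1:n\geq1\}$ is maximally separating.
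\end{example}

For a translation-invariant kernel that need not be radial, consider the differences that occur arbitrarily far out in the spectrum:
\[
\Lambda_\infty=\big\{t\in\bbR^d:\ a_n-b_n\to t\text{ for some }a_n,b_n\in\Lambda\text{ with }|a_n|\to\infty\big\}.
\]

\begin{theorem}\label{thm:stationary}
For a continuous translation-invariant kernel on $\bbR^d$, $d\ge1$, the following are equivalent:
\begin{itemize}
\item[(i)] $\Lambda_\infty=\bbR^d$;
\item[(ii)] $\cN_\bbP\perp\cN_\bbQ$ whenever $\bbP\ne\bbQ$ and $\widehat\bbP-\widehat\bbQ$ vanishes at infinity;
\item[(iii)] $\cN_\bbP\perp\cN_\bbQ$ for all distinct $\bbP,\bbQ$ with Lebesgue densities.
\end{itemize}
\end{theorem}

\section{Discussion}

On non-atomic distributions we have the implications
\[
k\text{ characteristic}\ \Longrightarrow\ k\text{ separating}\ \Longrightarrow\ \bbP\mapsto\bS_\bbP\text{ injective}.
\]
Examples~\ref{ex:lacunary} and~\ref{ex:relu} show that neither can be reversed. In particular, an injective embedding into an infinite-dimensional space is not enough to produce separation. Like the theorem of \cite{SWP}, these results concern population embeddings. They make no claim about the power of a test at a given sample size.

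For translation-invariant kernels that are not isotropic, we do not have an explicit spectral form of \eqref{eq:criterion} that covers all singular non-atomic measures. The condition $\Lambda_\infty=\bbR^d$ is not sufficient for these. To see this, let $k_1$ be a kernel on $\bbR$ with spectrum $[-1,1]\cup\mathbb Z$. Then $\Lambda_\infty=\mathbb Z$, so by Theorem~\ref{thm:stationary} some distinct $\bbP,\bbQ$ with densities have equivalent embeddings. The kernel $k_1(x_1,y_1)e^{-(x_2-y_2)^2}$ on $\bbR^2$ has spectrum $([-1,1]\cup\mathbb Z)\times\bbR$, and hence $\Lambda_\infty=\bbR^2$. But its RKHS restricts on the first axis to that of $k_1$. By (F1) and (F2), it does not separate $\bbP\otimes\delta_0$ from $\bbQ\otimes\delta_0$. Theorem~\ref{thm:radial} shows that isotropy excludes such examples.

\section{Proofs of Main Results}

Given $\bbP$ and $\bbQ$, put $\Gamma=(\bbP+\bbQ)/2$ and write
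\[
\bbP=(1+h)\Gamma,\qquad\bbQ=(1-h)\Gamma,\qquad |h|\le1 .
\]
Let $V$ be the closure of $\cH$ in $L^2(\Gamma)$, let $\Pi$ be the orthogonal projection onto $V$, and let $\bM_h$ be multiplication by $h$. The compression $\bT=\Pi\bM_h|_V$ is self-adjoint, with $\|\bT\|\le\|h\|_\infty$. For $K\in L^2(\Gamma\otimes\Gamma)$, define the signed measure
\[
\mu_{h,K}=(h\Gamma)^\Delta-K\cdot(\Gamma\otimes\Gamma).
\]

\begin{lemma}\label{lem:FH}
We have $\cN_\bbP\sim\cN_\bbQ$ if and only if $\|\bT\|<1$ and $\bT$ is Hilbert--Schmidt. Moreover, $\bT$ is Hilbert--Schmidt if and only if $\mu_{h,K}$ annihilates $\cH\odot\cH$ for some $K\in L^2(\Gamma\otimes\Gamma)$.
\end{lemma}

\begin{proof}
For $f\in\cH$, the squares of the two seminorms in (F1) are $\langle f,(\bI\pm\bT)f\rangle_{L^2(\Gamma)}$, and their sum is $2\|f\|_{L^2(\Gamma)}^2$. So (F1) holds exactly when $\bI\pm\bT\succeq c\bI$ for some $c>0$, that is, when $\|\bT\|<1$. In that case the completion in (F2) is $V$ with an equivalent inner product, and the form in (F2) is represented on $V$ by $2\bT$. This proves the first claim.

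The measure $\mu_{h,K}$ annihilates $\cH\odot\cH$ exactly when
\[
\langle f,\bT g\rangle_{L^2(\Gamma)}=\iint f(x)K(x,y)g(y)\,d\Gamma(x)\,d\Gamma(y),\qquad f,g\in\cH .
\]
If this holds, $\bT$ is a compression of a Hilbert--Schmidt integral operator, so it is Hilbert--Schmidt. Conversely, if $\bT$ is Hilbert--Schmidt, take for $K$ the integral kernel of $\bT\Pi$.
\end{proof}

\begin{lemma}\label{lem:diag}
If $\mu_{h,K}$ has zero restriction to $\Delta$, then $\bbP^{\mathrm c}=\bbQ^{\mathrm c}$ and \eqref{eq:atoms} holds.
\end{lemma}

\begin{proof}
By Fubini's theorem, the restriction of $\Gamma\otimes\Gamma$ to $\Delta$ is $\sum_a\Gamma\{a\}^2\delta_{(a,a)}$, where $a$ runs over the atoms of $\Gamma$. Hence $h\Gamma=\sum_aK(a,a)\Gamma\{a\}^2\delta_a$. So $\bbP-\bbQ=2h\Gamma$ is purely atomic, and $h(a)=K(a,a)\Gamma\{a\}$ at each atom. The sum in \eqref{eq:atoms} equals
\[
\sum_ah(a)^2=\sum_aK(a,a)^2\Gamma\{a\}^2\le\|K\|^2_{L^2(\Gamma\otimes\Gamma)} .\qedhere
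\]
\end{proof}

The next lemma is a standard fact about tensor products; compare \cite{szabo}.

\begin{lemma}\label{lem:ispd}
An integrally strictly positive definite kernel is diagonally universal.
\end{lemma}

\begin{proof}
Let $\mu$ annihilate $\cH\odot\cH$. For $g\in\cH$, the signed measure $A\mapsto\iint\one_A(x)g(y)\,d\mu$ annihilates $\cH$, so it is zero. Thus for each measurable $A$, the signed measure $B\mapsto\mu(A\times B)$ annihilates $\cH$, and it is zero too. Hence $\mu=0$.
\end{proof}

\begin{lemma}\label{lem:fourier}
Let $k$ be continuous and translation invariant on $\bbR^d$. A signed measure $\nu$ annihilates $\cH$ if and only if $\widehat\nu=0$ on $\Lambda$. A signed measure $\mu$ annihilates $\cH\odot\cH$ if and only if $\widehat\mu=0$ on $\Lambda\times\Lambda$.
\end{lemma}

\begin{proof}
Write $k_x=k(x,\cdot)$. The two annihilation properties say that $\int k_x\,d\nu$ and $\iint k_x\otimes k_y\,d\mu$ vanish in $\cH$ and in $\cH\otimes\cH$, respectively. By Fubini's theorem their squared norms are $\int|\widehat\nu|^2\,d\lambda$ and $\iint|\widehat\mu|^2\,d(\lambda\otimes\lambda)$. The claims follow because $\widehat\nu$ and $\widehat\mu$ are continuous.
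\end{proof}

We now prove the theorems in the order in which they were stated.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) If $\bbP\approx\bbQ$, then $h=0$ almost everywhere off the atoms of $\Gamma$, while $|h(a)|<1$ at each atom and $\sum_ah(a)^2<\infty$. So $\bM_h$ is Hilbert--Schmidt with norm less than one. The same is true of $\bT$, and Lemma~\ref{lem:FH} applies.

(b) In view of (a) and the dichotomy, it suffices to show that $\cN_\bbP\sim\cN_\bbQ$ implies $\bbP\approx\bbQ$. By Lemma~\ref{lem:FH}, some $\mu_{h,K}$ annihilates $\cH\odot\cH$. Its restriction to $\Delta$ is zero, so Lemma~\ref{lem:diag} gives $\bbP^{\mathrm c}=\bbQ^{\mathrm c}$ and \eqref{eq:atoms}.

Now let $a$ be an atom of $\Gamma$. For $g\in V^\perp$, the measure $(g\Gamma)\otimes\delta_a$ annihilates $\cH\odot\cH$, so its mass $g(a)\Gamma\{a\}$ at $(a,a)$ is zero. Thus $\one_{\{a\}}\in V$. This function is an eigenvector of $\bT$ with eigenvalue $h(a)$, so $|h(a)|\le\|\bT\|<1$. Hence $a$ is an atom of both $\bbP$ and $\bbQ$.

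(c) We first recall why $\dim V^\perp\le1$ (see \cite{FBJ}). If a nonzero $g\in V^\perp$ had $\int g\,d\Gamma=0$, then the normalized positive and negative parts of $g\Gamma$ would be distinct probability measures with the same mean embedding. So $g\mapsto\int g\,d\Gamma$ is injective on $V^\perp$.

It follows that $\bM_h-\bT\Pi$ has finite rank. If $\cN_\bbP\sim\cN_\bbQ$, then $\bM_h$ is therefore Hilbert--Schmidt, with integral kernel $K$, say. The measure $\mu_{h,K}$ vanishes on all measurable rectangles, so it is zero, and Lemma~\ref{lem:diag} applies.
\end{proof}

For the next proof we need a maximal inequality \cite[Theorem 10.2]{billingsley}. There is an absolute constant $C$ with the following property. If $u_l\geq0$ and $\bbE|Y_j-Y_i|^4\le(\sum_{i\le l<j}u_l)^2$ for all $n\le i<j\le N$, then
\begin{equation}\label{eq:maximal}
\Pr\Big(\max_{n\le j\le N}|Y_j-Y_n|\ge\varepsilon\Big)\le C\varepsilon^{-4}\Big(\sum_{n\le l<N}u_l\Big)^2,\qquad\varepsilon>0 .
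\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:recovery}]
Put $\cG=\cH\cap C_0(\cX)$. Fix a continuous compactly supported $\phi$, and let $G(x,y)=\phi(x)\one_\Delta(x,y)$.

\smallskip\noindent\textbf{Step 1.} We find $F_n\in\cG\odot\cG$ and $M<\infty$ such that, at every point of $\cX\times\cX$,
\begin{equation}\label{eq:variation}
F_n\to G\qquad\text{and}\qquad |F_1|+\sum_{n\geq1}|F_{n+1}-F_n|\le M .
\end{equation}
Let $\rho$ be a compatible metric, and let $\chi:\cX\to[0,1]$ be continuous, compactly supported and equal to one on $\supp\phi$. The functions $g_n(x,y)=\chi(y)(1-n\rho(x,y))_+$ take values in $[0,1]$ and decrease in $n$. The functions $\phi(x)g_n(x,y)$ lie in $C_0(\cX\times\cX)$ and tend to $G$ pointwise.

The dual of the Banach space $C_0(\cX\times\cX)/\overline{\cG\odot\cG}$ consists of the signed measures $\mu$ that annihilate $\cG\odot\cG$. For each of these, $\int\phi g_n\,d\mu\to\int G\,d\mu=0$ by diagonal universality. So $\phi g_n\to0$ weakly in the quotient. Apply Mazur's lemma to successive tails of this sequence. We obtain convex combinations $\tilde g_n$ of the $g_i$, taken over successive disjoint blocks of indices, and $F_n\in\cG\odot\cG$ with $\|F_n-\phi\tilde g_n\|_\infty\le2^{-n}$. The $\tilde g_n$ still decrease, with the same limit as the $g_n$. Hence \eqref{eq:variation} holds with $M=2\|\phi\|_\infty+2$.

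Writing $F_n(x,y)=\sum_if_{ni}(x)f'_{ni}(y)$ as a finite sum, define a continuous function on $\cH$ by
\[
q_n^\phi(\xi)=\sum_i\langle\xi,f_{ni}\rangle_\cH\langle\xi,f'_{ni}\rangle_\cH .
\]
These functions do not depend on any probability measure.

\smallskip\noindent\textbf{Step 2.} Fix $\bbP$, and let $W$ be an isonormal Gaussian process on $L^2(\bbP)$. For an orthonormal basis $(e_i)$ of $\cH$ we have $\sum_i\|e_i\|^2_{L^2(\bbP)}=\int k(x,x)\,d\bbP<\infty$. So $\xi=\sum_iW(e_i)e_i$ is well defined, satisfies $\langle\xi,f\rangle_\cH=W(f)$ almost surely for each $f\in\cH$, and has law $\cN_\bbP$.

For $F(x,y)=\sum_if_i(x)f_i'(y)$ with $f_i,f_i'\in L^2(\bbP)$, put
\[
J(F)=\sum_i\Big(W(f_i)W(f_i')-\int f_if_i'\,d\bbP\Big).
\]
Diagonalizing the symmetric part of $F$ gives $J(F)=\sum_i\theta_i(\eta_i^2-1)$, with independent standard normal $\eta_i$ and $\sum_i\theta_i^2\le\|F\|^2_{L^2(\bbP\otimes\bbP)}$. Since $\bbE(\eta_i^2-1)^2=2$ and $\bbE(\eta_i^2-1)^4=60$,
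\begin{equation}\label{eq:fourth}
\bbE J(F)^4\le60\,\|F\|^4_{L^2(\bbP\otimes\bbP)} .
\end{equation}
So $J$ extends to a bounded linear map from $L^2(\bbP\otimes\bbP)$ to $L^4$. We have
\[
q_n^\phi(\xi)=\int F_n(x,x)\,d\bbP(x)+J(F_n).
\]
By \eqref{eq:variation} and dominated convergence, the first term tends to $\int\phi\,d\bbP$, and the second tends to $J(G)$ in $L^4$. In $L^2(\bbP\otimes\bbP)$ we have $G(x,y)=\sum_a\phi(a)\one_{\{a\}}(x)\one_{\{a\}}(y)$. Therefore $J(G)=\sum_a\phi(a)\bbP\{a\}(Z_a^2-1)$, where the $Z_a=W(\one_{\{a\}})/\sqrt{\bbP\{a\}}$ are independent standard normal variables. Let $R$ be the random measure on the right of \eqref{eq:recovery}, formed with these $Z_a$. It has expected mass one, so it is almost surely finite. We have shown that $q_n^\phi(\xi)\to\int\phi\,dR$ in probability.

\smallskip\noindent\textbf{Step 3.} This convergence is almost sure. Put $u_l=\sqrt{60}\,M\iint|F_{l+1}-F_l|\,d\bbP\,d\bbP$. By \eqref{eq:variation}, $\sum_lu_l<\infty$ and
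\[
|F_j-F_i|^2\le M\sum_{i\le l<j}|F_{l+1}-F_l| .
\]
So \eqref{eq:fourth} gives $\bbE|J(F_j)-J(F_i)|^4\le(\sum_{i\le l<j}u_l)^2$. By \eqref{eq:maximal}, $\sup_{j\ge n}|J(F_j)-J(F_n)|\to0$ in probability as $n\to\infty$. Hence $(J(F_n))$ is almost surely a Cauchy sequence.

\smallskip\noindent\textbf{Step 4.} Choose compactly supported $\phi_1,\phi_2,\dots$ dense in $C_0(\cX)$. The map $\iota(\nu)=(\int\phi_r\,d\nu)_{r\geq1}$ is a continuous injection of the Polish space $\mathcal M_+(\cX)$ into $\bbR^{\mathbb N}$. By the Lusin--Souslin theorem \cite[Theorem 15.1]{kechris}, its image is Borel and its inverse is Borel measurable. Define
\[
\Psi(\xi)=\iota^{-1}\Big(\big(\lim_nq_n^{\phi_r}(\xi)\big)_{r\geq1}\Big)
\]
on the Borel set where all the limits exist and form a point of that image, and put $\Psi(\xi)=0$ elsewhere. By Steps 2 and 3, $\Psi(\xi)=R$ almost surely, for every $\bbP$.
\end{proof}

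\begin{proof}[Proof of Theorem~\ref{thm:criterion}]
Fix a non-atomic $\Gamma$. Let $E\subset L^1(\Gamma)\times L^2(\Gamma\otimes\Gamma)$ be the subspace of pairs $(x\mapsto F(x,x)+c,\ F)$ with $F\in\cH\odot\cH$ and $c\in\bbR$. Condition \eqref{eq:criterion} says that $(\phi,0)\in\overline E$. The continuous functionals on the product space have the form
\[
(u,v)\mapsto\int uh\,d\Gamma-\iint vK\,d\Gamma\,d\Gamma,\qquad h\in L^\infty(\Gamma),\quad K\in L^2(\Gamma\otimes\Gamma).
\]
Such a functional vanishes on $E$ exactly when
\begin{equation}\label{eq:dual}
\int h\,d\Gamma=0\qquad\text{and}\qquad\mu_{h,K}\text{ annihilates }\cH\odot\cH .
\end{equation}
By the Hahn--Banach theorem, \eqref{eq:criterion} fails for some $\phi$ if and only if \eqref{eq:dual} has a solution with $h\ne0$.

Given such a solution, rescale it so that $\|h\|_\infty\le1/2$. Then $(1\pm h)\Gamma$ are distinct non-atomic probability measures, and their Gaussian embeddings are equivalent by Lemma~\ref{lem:FH}. Conversely, by the same lemma, distinct non-atomic $\bbP,\bbQ$ with equivalent embeddings give such a solution for $\Gamma=(\bbP+\bbQ)/2$.
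\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:radial}]
\textbf{(i)$\Rightarrow$(ii).} The spectrum contains spheres centered at the origin with radii $r_n\to\infty$. Let $\mu$ annihilate $\cH\odot\cH$, and write its restriction to $\Delta$ as $\nu^\Delta$. Fix $t\in\bbR^d$ and a unit vector $u\perp t$. For large $n$ put $s_n=(r_n^2-|t|^2/4)^{1/2}$. For every orthogonal matrix $R$, both vectors $R(t/2\pm s_nu)$ have length $r_n$, so they lie in $\Lambda$.

Let $dR$ be the Haar probability measure on $O(d)$, and let $w:O(d)\to\mathbb C$ be continuous. By Lemma~\ref{lem:fourier} and Fubini's theorem,
\[
0=\int w(R)\,\widehat\mu\big(R(t/2+s_nu),\,R(t/2-s_nu)\big)\,dR=\iint F_n\,d\mu ,
\]
where
\[
F_n(x,y)=\int w(R)\,e^{iRt\cdot(x+y)/2}\,e^{is_nRu\cdot(x-y)}\,dR,\qquad|F_n|\le\|w\|_\infty .
\]
Let $x\neq y$. The vector $Ru$ is uniform on $\bbS^{d-1}$ and $d\ge2$, so the image of $dR$ under $R\mapsto Ru\cdot(x-y)$ is absolutely continuous on $\bbR$. The same is then true of the image of the complex measure $w(R)e^{iRt\cdot(x+y)/2}dR$. By the Riemann--Lebesgue lemma, $F_n(x,y)\to0$.

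On the diagonal, $F_n(x,x)=\int w(R)e^{iRt\cdot x}dR$ does not depend on $n$. Dominated convergence now gives $\int w(R)\widehat\nu(Rt)\,dR=0$. Taking $w(R)=\overline{\widehat\nu(Rt)}$ and using continuity, we get $\widehat\nu(t)=0$. Since $t$ was arbitrary, $\nu=0$.

\smallskip\noindent\textbf{The other implications.} Theorem~\ref{thm:main}(b) gives (ii)$\Rightarrow$(iii), and (iii)$\Rightarrow$(iv) is immediate. The equality $\bS_\bbP=\bS_\bbQ$ says that $(\bbP-\bbQ)^\Delta$ annihilates $\cH\odot\cH$, so (ii)$\Rightarrow$(v).

Suppose that $\Lambda$ is bounded. Choose a nonzero real Schwartz function $g$ with $\widehat g=0$ on $\{0\}\cup(\Lambda+\Lambda)$. Its positive and negative parts have equal integrals. Normalize them to obtain the densities of distinct $\bbP$ and $\bbQ$. The Fourier transform of $(\bbP-\bbQ)^\Delta$ is a multiple of $\widehat g(a+b)$, so $\bS_\bbP=\bS_\bbQ$ by Lemma~\ref{lem:fourier}. Thus both (iv) and (v) fail.

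\smallskip\noindent\textbf{Recovery.} Assume (i), and let $k^0=k-\lambda\{0\}$. This is a radial kernel with unbounded spectrum, and its RKHS is contained in $\cH$. Its spectral measure is rotation invariant with no mass at the origin, so its one-dimensional marginals are absolutely continuous. Hence $k^0(x,\cdot)\in C_0(\bbR^d)$, and the RKHS of $k^0$ lies in $\cH\cap C_0(\bbR^d)$. That RKHS is diagonally universal by the first part of the proof, and so is any larger space.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sphere}]
As before, (ii)$\Rightarrow$(iii)$\Rightarrow$(iv). Under (ii), Theorem~\ref{thm:recovery} applies because $\cH\subset C(\bbS^d)$.

Suppose that (i) fails. Let $\Gamma$ be uniform and $h(x)=x_1/2$. Then $V=\bigoplus_{\ell\in L}E_\ell$. Multiplication by $x_1$ maps $E_\ell$ into $E_{\ell-1}\oplus E_{\ell+1}$, so $\bT$ vanishes on $E_\ell$ for all but finitely many $\ell\in L$. Thus $\bT$ has finite rank and norm at most $1/2$. By Lemma~\ref{lem:FH}, the embeddings of $(1\pm h)\Gamma$ are equivalent. This proves the last assertion and (iv)$\Rightarrow$(i). It remains to prove (i)$\Rightarrow$(ii).

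\smallskip\noindent\textbf{Step 1.} Let
\[
\cZ=\{u+iv:\ u,v\in\bbS^d,\ u\perp v\}\subset\mathbb C^{d+1},
\]
and extend the dot product bilinearly. For $\zeta\in\cZ$ we have $\zeta\cdot\zeta=0$, so $x\mapsto(\zeta\cdot x)^\ell$ is a complex spherical harmonic of degree $\ell$. The group $O(d+1)$ acts transitively on the compact set $\cZ$, and this action commutes with the maps $\zeta\mapsto e^{i\theta}\zeta$. Its unique invariant probability measure $d\zeta$ is therefore invariant under these maps too, and it has full support.

For $x\in\bbS^d$, the number $|\zeta\cdot x|\le1$ is the length of the projection of $x$ on the plane spanned by $u$ and $v$. It equals one exactly on
\[
\cZ_x=\{e^{i\theta}(x+iv):\ \theta\in[0,2\pi),\ v\in\bbS^d,\ v\perp x\}.
\]
Let $\sigma_x$ be the probability measure on $\cZ_x$ under which $\theta$ and $v$ are independent and uniform. Define probability measures
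\[
d\pi_{\ell,x}=c_\ell^{-1}|\zeta\cdot x|^{2\ell}d\zeta,\qquad c_\ell=\int|\zeta\cdot x|^{2\ell}d\zeta ,
\]
where $c_\ell$ does not depend on $x$. Since $c_\ell^{1/(2\ell)}\to1$, we have $\pi_{\ell,x}\{|\zeta\cdot x|\le1-\delta\}\to0$ for each $\delta\in(0,1)$. So every weak limit point of $(\pi_{\ell,x})_\ell$ is carried by $\cZ_x$. It is also invariant under the orthogonal maps fixing $x$ and under $\zeta\mapsto e^{i\theta}\zeta$. These generate a compact group acting transitively on $\cZ_x$. Hence $\pi_{\ell,x}\to\sigma_x$ weakly.

\smallskip\noindent\textbf{Step 2.} Fix $z\in\bbS^d$, an integer $m\ge0$ and $j\in\{0,1\}$. Put $w(\zeta)=|\zeta\cdot z|^{2m}(\bar\zeta\cdot z)^j$ and
\[
A_\ell(x,y)=c_\ell^{-1}\int w(\zeta)\,(\zeta\cdot x)^{\ell+j}\,(\bar\zeta\cdot y)^\ell\,d\zeta .
\]
The spaces $E_\ell$ are finite-dimensional, so $A_\ell$ is a complex linear combination of functions $f(x)g(y)$ with $f\in E_{\ell+j}$ and $g\in E_\ell$. By the Cauchy--Schwarz inequality, $|A_\ell|\le1$.

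Let $y\neq\pm x$, and consider the closed set $C_\delta=\{|\zeta\cdot y|\ge1-\delta\}$. Applying the Cauchy--Schwarz inequality on $C_\delta$ and on its complement gives
\[
|A_\ell(x,y)|\le\pi_{\ell,x}(C_\delta)^{1/2}+\pi_{\ell,y}(\cZ\setminus C_\delta)^{1/2}.
\]
By Step 1, $\limsup_\ell|A_\ell(x,y)|\le\sigma_x(C_\delta)^{1/2}$, and this bound tends to $\sigma_x(\cZ_y)^{1/2}$ as $\delta\to0$. The plane spanned by $x$ and $v$ contains $y$ for only two unit vectors $v\perp x$. Since $d\ge2$, it follows that $\sigma_x(\cZ_y)=0$. Thus $A_\ell(x,y)\to0$.

On the diagonal, Step 1 gives
\[
A_\ell(x,x)=\int w(\zeta)(\zeta\cdot x)^j\,d\pi_{\ell,x}\ \longrightarrow\ \Phi(x):=\int w(\zeta)(\zeta\cdot x)^j\,d\sigma_x .
\]
To compute $\Phi$, put $s=x\cdot z$. Under $\sigma_x$, the variable $v\cdot z$ has the law of $\sqrt{1-s^2}\,\tau$, where $\tau$ is a coordinate of a uniform point of $\bbS^{d-1}$. As $\tau$ is symmetric,
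\begin{equation}\label{eq:Phi}
\Phi(x)=\bbE\Big[\big(s^2+(1-s^2)\tau^2\big)^m\big(s-i\sqrt{1-s^2}\,\tau\big)^j\Big]=s^j\,\bbE\big[(\tau^2+(1-\tau^2)s^2)^m\big].
\end{equation}
This is a polynomial in $s$ of degree exactly $2m+j$, because $\bbE(1-\tau^2)^m>0$ when $d\geq2$.

\smallskip\noindent\textbf{Step 3.} We now cancel the contribution of antipodal pairs. Set
\[
F_\ell(x,y)=\begin{cases}\tfrac12\big(A_\ell(x,y)+A_{\ell+1}(x,y)\big),&j=0,\\[2pt] \tfrac12\big(A_\ell(x,y)+A_\ell(y,x)\big),&j=1.\end{cases}
\]
We have $A_\ell(x,-x)=(-1)^\ell A_\ell(x,x)$ and $A_\ell(-x,x)=(-1)^{\ell+j}A_\ell(x,x)$. Hence $F_\ell(x,-x)\to0$ in both cases. Together with Step 2, this shows that $F_\ell(x,y)\to\Phi(x)\one_\Delta(x,y)$ everywhere, with $|F_\ell|\le1$.

Whenever $\{\ell,\ell+1\}\subset L$, the real and imaginary parts of $F_\ell$ lie in $\cH\odot\cH$. Let $\mu$ annihilate $\cH\odot\cH$, with restriction $\nu^\Delta$ to $\Delta$. Letting $\ell\to\infty$ through the values given by (i), we obtain $\int\Phi\,d\nu=0$ by dominated convergence. The polynomials \eqref{eq:Phi} include one of every degree, so $\int(x\cdot z)^n\,d\nu(x)=0$ for all $n\geq0$ and all $z\in\bbS^d$. Summing the exponential series gives $\widehat\nu=0$ on $\bbR^{d+1}$. Hence $\nu=0$.
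\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stationary}]
\textbf{(i)$\Rightarrow$(ii).} Suppose that $\cN_\bbP\sim\cN_\bbQ$ and that $\widehat\nu$ vanishes at infinity, where $\nu=h\Gamma$. We work in the complexification of $L^2(\Gamma)$ and write $e_a(x)=e^{ia\cdot x}$. By Lemma~\ref{lem:fourier}, $\widehat{g\Gamma}=0$ on $\Lambda$ for every $g\in V^\perp$. So $e_a\in V$ for all $a\in\Lambda$.

Given $t\in\bbR^d$, choose $a_n,b_n\in\Lambda$ with $|a_n|\to\infty$ and $a_n-b_n\to t$. For each fixed $b\in\bbR^d$ we have $\langle he_{a_n},e_b\rangle=\widehat\nu(a_n-b)\to0$. The functions $e_b$ span a dense subspace of $L^2(\Gamma)$, so the bounded sequence $he_{a_n}$ tends weakly to zero. The same holds for $\bT e_{a_n}=\Pi(he_{a_n})$. By Lemma~\ref{lem:FH}, $\bT$ is compact, so this last sequence is relatively compact and tends to zero in norm. Therefore
\[
\widehat\nu(t)=\lim_n\widehat\nu(a_n-b_n)=\lim_n\langle\bT e_{a_n},e_{b_n}\rangle=0 .
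\]
Hence $\nu=0$ and $\bbP=\bbQ$.

\smallskip\noindent\textbf{(ii)$\Rightarrow$(iii).} This follows from the Riemann--Lebesgue lemma.

\smallskip\noindent\textbf{(iii)$\Rightarrow$(i).} The set $\Lambda_\infty$ is symmetric, and it is closed by a diagonal argument. Suppose that it is not all of $\bbR^d$. Choose a nonzero real even $\psi\in C_c^\infty(\bbR^d)$ whose support avoids $\Lambda_\infty\cup\{0\}$. The set
\[
B=\{(a,b)\in\Lambda\times\Lambda:\ a+b\in\supp\psi\}
\]
is bounded. Indeed, since $\Lambda=-\Lambda$, an unbounded sequence in $B$ would produce a point of $\Lambda_\infty\cap\supp\psi$. Take a real even $\chi\in C_c^\infty(\bbR^{2d})$ equal to one on $B$. Let $g$ and $G$ be the real Schwartz functions on $\bbR^d$ and $\bbR^{2d}$ with
\[
\widehat g=\psi,\qquad\widehat G(a,b)=\chi(a,b)\,\psi(a+b).
\]
Let $\Gamma$ have probability density $p$ proportional to $(1+|x|^2)^{-d}$, and put
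\[
h(x)=\frac{\varepsilon g(x)}{p(x)},\qquad K(x,y)=\frac{\varepsilon G(x,y)}{p(x)p(y)} .
\]
Both functions are bounded, and we choose $\varepsilon>0$ so that $\|h\|_\infty\le1/2$. Then $h\neq0$, $\int h\,d\Gamma=\varepsilon\psi(0)=0$, and
\[
\widehat{\mu_{h,K}}(a,b)=\varepsilon\big(1-\chi(a,b)\big)\psi(a+b)=0\qquad\text{on }\Lambda\times\Lambda .
\]
By Lemmas~\ref{lem:fourier} and~\ref{lem:FH}, the distinct probability measures $(1\pm h)\Gamma$, which have smooth positive densities, have equivalent Gaussian embeddings. So (iii) fails.
\end{proof}

\end{document}
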